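# Network Maximal Correlation of Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal correlation is unchanged when a pair of random variables is replaced by independent copies of the pair. We determine what takes the place of this property for the Network Maximal Correlation (NMC) of Feizi, Makhdoumi, Duffy, Kellis and Médard. For finite discrete variables on any graph, the NMC of two or more copies is attained by additive transformations plus one positive semidefinite kernel in two of the copies. The kernel cannot be omitted, and interactions among three or more copies are never needed. We also prove that NMC is subadditive over independent sources. The NMC $r_k$ of $k$ copies satisfies $r_k\le r_{k+1}\le\frac{k+1}{k}r_k$, and up to scaling and approximation every finite positive sequence obeying these inequalities occurs. For each connected graph on $n$ vertices we find the exact number of copies after which growth must stop. This number is at most $\sqrt{2n}$, and the final value is that of a semidefinite program. Finally, for jointly Gaussian vectors of any dimensions, we show that convex quadratic transformations are optimal.

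## 1 Introduction

A basic feature of a measure of association is its response to independent repetition. Mutual information adds over independent observations. Maximal correlation [2], [3] does not grow at all, which makes it useful for bounding what separated parties can compute from arbitrarily many samples.

Call a real function of a random variable *admissible* if it has zero mean and unit variance. The maximal correlation $\rho(X_1,X_2)$ is the supremum of $\mathbb E[\phi_1(X_1)\phi_2(X_2)]$ over admissible $\phi_1,\phi_2$. Witsenhausen [4] proved that it *tensorizes*: if $(X_1,X_2)$ is independent of $(Y_1,Y_2)$, then
$$\rho\big((X_1,Y_1),(X_2,Y_2)\big)=\max\{\rho(X_1,X_2),\rho(Y_1,Y_2)\}.\tag{1}$$
Feizi et al. [1] extended maximal correlation to networks by requiring each variable to use one transformation on all of its edges.

**Definition 1 (NMC [1]).** Let $G=(V,E)$ be a simple graph on $\{1,\dots,n\}$. For a *source* $X=(X_1,\dots,X_n)$,
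$$\rho_G(X)=\sup_{\phi_1,\dots,\phi_n\text{ admissible}}\ \sum_{(i,j)\in E}\mathbb E[\phi_i(X_i)\phi_j(X_j)],$$
where each edge is counted once.

**Definition 2 (Products and copies).** For independent sources $X$ and $Y$, the source $X\otimes Y$ has the pair $(X_i,Y_i)$ at vertex $i$. We write $X^{\otimes k}$ for the product of independent copies $X^{(1)},\dots,X^{(k)}$ of $X$, and we set $r_k=\rho_G(X^{\otimes k})$.

Reference [1] studies computation, continuity, estimation and the scalar Gaussian case, but not products. We ask what becomes of (1) on a network. How much does NMC gain from further independent observations, and which transformations realize the gain?

Earlier extensions of (1) concern other quantities. Peyre [6] treats the maximal correlation of two groups of weakly dependent variables. Beigi and Gohari [7], [8] construct multipartite regions that tensorize, including the maximal correlation ribbon. Guo and Zhang [9] extend Lancaster's Gaussian theorem [5] to extreme eigenvalues of weighted nonlinear correlation matrices. The ribbon and these eigenvalues are spectral objects, so variance may be moved between vertices. NMC fixes the variance at every vertex, and it fails to tensorize already on a triangle. To our knowledge, its behavior under products has not been studied.

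In Section 2, we express $r_k$ through a basis expansion. In Section 3, we prove our main structural result. Every transformation of $k\ge2$ copies can be replaced by an additive function plus a positive semidefinite kernel in two copies, without lowering any pairwise correlation.

In Section 4, we prove that $\rho_G(X\otimes Y)\le\rho_G(X)+\rho_G(Y)$, and we characterize the possible shapes of the sequence $(r_k)$. We also find the exact number of copies at which a connected graph saturates. It depends only on $n$ and on whether the graph is bipartite. In particular, NMC on a connected graph is invariant under taking copies exactly when the graph has at most two edges.

In Section 5, we treat jointly Gaussian vectors. In Section 6, we show by example that the two-copy kernel is needed for every $k\ge2$. Proofs are collected in Section 7.

## 2 NMC of Independent Copies

### 2.1 Review of the Bivariate Case

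Except in Sections 5 and 8, each $X_i$ takes $d_i+1\ge2$ values, all with positive probability. Let $\psi_i$ be a column vector whose $d_i$ entries form an orthonormal basis of the zero-mean functions of $X_i$. Set
$$Q_{ij}=\mathbb E[\psi_i(X_i)\psi_j(X_j)^T].$$
We write $\|\cdot\|$ for the operator norm of a matrix, and $\|\cdot\|_F$ for the Euclidean norm of the entries of a matrix or tensor. Then $\rho(X_i,X_j)=\|Q_{ij}\|\le1$.

A zero-mean function of $k$ copies of $X_i$ has a unique expansion
$$\phi_i=\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}\Big\langle T_{i,S},\ \bigotimes_{l\in S}\psi_i(X_i^{(l)})\Big\rangle ,$$
where $T_{i,S}$ is a tensor of order $|S|$ over $\mathbb R^{d_i}$. Independence gives
$$\mathbb E[\phi_i^2]=\sum_S\|T_{i,S}\|_F^2,\qquad \mathbb E[\phi_i\phi_j]=\sum_S\big\langle T_{i,S},\,Q_{ij}^{\otimes|S|}T_{j,S}\big\rangle.\tag{2}$$
On one edge, $\|Q_{ij}^{\otimes m}\|\le\|Q_{ij}\|$ shows that the top singular vectors of one copy are optimal. On a network this argument fails, because the edges at a vertex call for different singular vectors.

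### 2.2 Additive Transformations

Call $\phi_i$ *additive* if $T_{i,S}=0$ for $|S|\ge2$. Let $A_i$ be the matrix with columns $T_{i,\{1\}},\dots,T_{i,\{k\}}$. The best value of additive transformations is
$$\ell_k(Q)=\max\Big\{\sum_{(i,j)\in E}\operatorname{tr}(A_i^TQ_{ij}A_j):\ A_i\in\mathbb R^{d_i\times k},\ \|A_i\|_F=1\Big\}.\tag{3}$$
Let $\sigma_G(X)=\max_k\ell_k(Q)$. The substitution $Z_{ij}=A_iA_j^T$ identifies this number as the value of a semidefinite program:
$$\sigma_G(X)=\max\Big\{\sum_{(i,j)\in E}\operatorname{tr}(Q_{ij}Z_{ji}):\ Z\succeq0,\ \operatorname{tr}Z_{ii}=1\Big\}.$$

**Remark 1.** The objectives in Definition 1 and in (3) are affine in the variable of each vertex. Their optimal values therefore do not change if the unit norm constraints are relaxed to norm at most one.

## 3 Optimal Transformations for Finite Discrete Variables

The expansion (2) has $(d_i+1)^k-1$ coefficients at vertex $i$. The next theorem reduces this number to $kd_i+\binom{d_i+1}{2}$.

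**Theorem 1.** Let $k\ge2$.

(a) For each $i$ there is a map $\phi_i\mapsto\phi_i^\sharp$ on admissible functions of $k$ copies, depending only on the marginal law of $X_i$, such that
$$\phi_i^\sharp=\sum_{l=1}^kf_{i,l}(X_i^{(l)})+\psi_i(X_i^{(1)})^TB_i\,\psi_i(X_i^{(2)}),\qquad B_i\succeq0,$$
and $\mathbb E[\phi_i^\sharp\phi_j^\sharp]\ge\mathbb E[\phi_i\phi_j]$ for all $i,j$. Consequently,
$$r_k=\max\sum_{(i,j)\in E}\Big[\operatorname{tr}(A_i^TQ_{ij}A_j)+\operatorname{tr}(B_iQ_{ij}B_jQ_{ij}^T)\Big],\tag{4}$$
where $A_i\in\mathbb R^{d_i\times k}$, $B_i\succeq0$ and $\|A_i\|_F^2+\|B_i\|_F^2=1$.

(b) Suppose that $G$ has no isolated vertex and that $0<\rho(X_i,X_j)<1$ on every edge. Then every maximizer for $r_k$ has $T_{i,S}=0$ for all $i$ and all $|S|\ge3$.

*Proof.* See Section 7.1.

Part (a) is a rearrangement inequality. Each vertex performs the replacement without knowing the graph, the joint distribution or the other transformations.

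## 4 Properties of NMC under Products

### 4.1 Subadditivity

One might try to bound $\rho_G(X\otimes Y)$ by conditioning on $X$. The resulting functions of $Y_i$ satisfy their variance constraints only on average, so the definition of $\rho_G(Y)$ does not apply to them. We instead remove the interactions between the two sources by a randomized rounding.

**Theorem 2.** For every graph and all independent sources $X$ and $Y$,
$$\max\{\rho_G(X),\rho_G(Y)\}\le\rho_G(X\otimes Y)\le\rho_G(X)+\rho_G(Y).$$

*Proof.* See Section 7.2.

A single edge attains the lower bound, by (1). Two disjoint edges attain the upper bound if $X$ is dependent only along the first and $Y$ only along the second.

### 4.2 Growth with the Number of Copies

**Theorem 3.** (a) For every graph, every source and every $k\ge1$,
$$r_k\le r_{k+1}\le\frac{k+1}{k}\,r_k.$$

(b) Conversely, let $a_1,\dots,a_K>0$ satisfy $a_k\le a_{k+1}\le\frac{k+1}{k}a_k$ for $k<K$, and let $\delta>0$. There are a complete graph, a source with uniform binary marginals and a constant $c>0$ such that $|c\,r_k-a_k|\le\delta$ for all $k\le K$.

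*Proof.* See Section 7.3.

Thus, over any finite range of $k$, NMC can stay nearly constant like maximal correlation, grow nearly linearly like mutual information, or alternate between the two. The sequence need not be concave.

### 4.3 Saturation

On a fixed graph the growth must stop. Since NMC adds over connected components, we take $G$ connected with $n\ge2$. Define
$$\nu(G)=\begin{cases}n-1,&G\text{ bipartite},\\ n,&\text{otherwise.}\end{cases}$$

**Theorem 4.** We have $r_k\le\sigma_G(X)$ for all $k$. Moreover:

(a) If $\binom{k+2}{2}>\nu(G)$, then $\ell_k(Q)=r_k=\sigma_G(X)$ for every source.

(b) If $\binom{k+2}{2}\le\nu(G)$, then $r_k<r_{k+1}$ for some source with $k+2$ letters at each vertex.

*Proof.* See Section 7.4.

**Corollary 1.** For every source, $r_k=\sigma_G(X)$ once $k\ge\lfloor\sqrt{2n}\rfloor$. A connected graph satisfies $r_k=r_1$ for all sources and all $k$ if and only if it has at most two edges.

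The relaxation $\sigma_G$ therefore has an operational meaning: it is the NMC available from an unlimited number of copies.

For complete graphs, the bound $r_k\le\sigma_G$ can also be derived by duality from the tensorization of the ribbon in [8]. Part (a) uses the rank reduction of Barvinok [14] and Pataki [15]. For scalar $Q_{ij}$, the saving of one constraint on bipartite graphs goes back to Tsirelson (see [16]).

In the scalar case, the rank needed in (3) is a minor-monotone graph parameter that equals one on trees [17]. Part (b) shows that general alphabets behave very differently. Even a path can need about $\sqrt{2n}$ copies.

## 5 NMC for Jointly Gaussian Vectors

Let $X_1,\dots,X_n$ be jointly Gaussian vectors, normalized so that $X_i\sim N(0,I_{d_i})$. Put $R_{ij}=\mathbb E[X_iX_j^T]$. For one edge, linear transformations are optimal [5]. For scalar variables on a network, [1] writes NMC as an optimization over all Hermite coefficients. The lemma behind Theorem 1 reduces the problem to finitely many parameters in every dimension.

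**Theorem 5.** On every graph, the NMC of jointly Gaussian vectors is attained by convex quadratic polynomials
$$\phi_i(x)=v_i^Tx+\frac{x^TB_ix-\operatorname{tr}B_i}{\sqrt2},\qquad B_i\succeq0,\quad |v_i|^2+\|B_i\|_F^2=1.$$
It equals the maximum of $\sum_{(i,j)\in E}[v_i^TR_{ij}v_j+\operatorname{tr}(B_iR_{ij}B_jR_{ij}^T)]$ over these parameters.

*Proof.* See Section 7.5.

When all $d_i=1$, the comparison needed is just $|R_{ij}|^m\le R_{ij}^2$ for $m\ge2$, which is used in [9]. For vectors, the matrices $R_{ij}$ at a vertex need not share singular vectors, so no coordinatewise comparison is available.

## 6 Illustration of the Two-Copy Kernel

Let $\omega$ be uniform on $\{1,\dots,3m\}$. Let $G$ be the Kneser graph whose vertices are the $m$-subsets of this set and whose edges join disjoint subsets. Vertex $A$ observes $X_A=\mathbf 1\{\omega\in A\}$. Then $\psi_A=(3X_A-1)/\sqrt2$, and $Q_{AA'}=-1/2$ on every edge.

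Each edge lies in exactly one triangle. Additive transformations correspond to unit vectors $z_A\in\mathbb R^k$, and a triangle contributes
$$\tfrac34-\tfrac14\,|z_A+z_{A'}+z_{A''}|^2.\tag{5}$$
Hence $\sigma_G\le|E|/4$. The products $\psi_A(X_A^{(1)})\psi_A(X_A^{(2)})$ have correlation $1/4$ on every edge. By Theorem 4, $r_k=|E|/4$ for all $k\ge2$.

**Example 1.** For $m=1$ the graph is a triangle. Equation (5) gives $r_1=1/2$, whereas $r_2=3/4$.

**Example 2.** Fix $k\ge2$ and take $m=2^k$. If additive transformations were optimal, (5) would force $\langle z_A,z_{A'}\rangle=-1/2$ on every edge. Assigning to each $A$ a closed orthant containing $z_A$ would then properly color $G$ with $2^k$ colors. But $G$ has chromatic number $m+2$, by Lovász's theorem [18]. So the kernel in Theorem 1 cannot be omitted for any $k\ge2$.

The use of Kneser graphs to separate vector colorings from ordinary colorings comes from [19].

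## 7 Proofs

### 7.1 Proof of Theorem 1

For a tensor $T$ of order $m\ge2$ over $\mathbb R^d$, let $T_{(l)}$ be its $d\times d^{m-1}$ flattening along the $l$-th factor. Put $M_l(T)=T_{(l)}T_{(l)}^T$. For a finite or countable family $(T_s)$ of such tensors with $\sum_s\|T_s\|_F^2<\infty$, define
$$B=\Big(\tfrac12\sum_s\big[M_1(T_s)+M_2(T_s)\big]\Big)^{1/2}.\tag{6}$$
Then $B\succeq0$ and $\|B\|_F^2=\sum_s\|T_s\|_F^2$.

**Lemma 1.** Let $(T_s)$ and $(T'_s)$ be such families over $\mathbb R^d$ and $\mathbb R^{d'}$, where $T_s$ and $T_s'$ both have order $m_s\ge2$. Let $B,B'$ be given by (6). If $Q\in\mathbb R^{d\times d'}$, $\theta>0$ and $\|Q\|\le\theta$, then
$$\sum_s\theta^{2-m_s}\big|\langle T_s,Q^{\otimes m_s}T'_s\rangle\big|\le\operatorname{tr}(BQB'Q^T).\tag{7}$$

*Proof.* Let $K_s=\pm(Q/\theta)^{\otimes(m_s-2)}$, with the sign of $\langle T_s,Q^{\otimes m_s}T'_s\rangle$. Then $\|K_s\|\le1$. On $\mathbb R^{d\times d'}$ define the symmetric bilinear form
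$$\Gamma(U,W)=\tfrac12\sum_s\big\langle T_s,\big((U\otimes W+W\otimes U)\otimes K_s\big)T'_s\big\rangle.$$
The left side of (7) is $\Gamma(Q,Q)$.

Moving $U$ across the inner product gives
$$|\langle T_s,(U\otimes W\otimes K_s)T'_s\rangle|^2\le\operatorname{tr}\big(U^TM_1(T_s)U\big)\,\operatorname{tr}\big(WM_2(T'_s)W^T\big).$$
The same bound holds for $W\otimes U\otimes K_s$ with $M_1$ and $M_2$ exchanged. Summing with the Cauchy–Schwarz inequality, we obtain
$$|\Gamma(U,W)|\le\|BU\|_F\,\|WB'\|_F.$$

For $\delta>0$, define operators on $\mathbb R^{d\times d'}$ by $LU=(B+\delta I)U$ and $RU=U(B'+\delta I)$. They are positive definite and commute. Regard $\Gamma$ as a symmetric operator. The last display implies $\|L^{-1}\Gamma R^{-1}\|\le1$. Now
$$(LR)^{-1/2}\,\Gamma\,(LR)^{-1/2}=(LR^{-1})^{1/2}\,\big[L^{-1}\Gamma R^{-1}\big]\,(LR^{-1})^{-1/2}.$$
The left side is symmetric and is similar to a contraction, so its eigenvalues lie in $[-1,1]$. Therefore
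$$\Gamma(Q,Q)\le\langle Q,LRQ\rangle=\operatorname{tr}\big((B+\delta I)Q(B'+\delta I)Q^T\big).$$
Let $\delta\to0$. ∎

The last step is the extremal property of the operator geometric mean of Pusz and Woronowicz [10]; see also Ando [11].

**Part (a).** Keep the additive part of $\phi_i$, and define $B_i$ by applying (6) to $(T_{i,S})_{|S|\ge2}$. This preserves the mean and the variance. By (2), the kernels contribute $\operatorname{tr}(B_iQ_{ij}B_jQ_{ij}^T)$ to $\mathbb E[\phi_i^\sharp\phi_j^\sharp]$. Lemma 1 with $\theta=1$ gives the inequality, and (4) follows.

**Part (b).** Let $(\phi_i)$ be a maximizer, and let $\theta<1$ be the largest maximal correlation on an edge. Write $c^{ij}_S=\langle T_{i,S},Q_{ij}^{\otimes|S|}T_{j,S}\rangle$. The inequality of part (a) must be an equality on every edge. Lemma 1 then gives
$$\sum_{|S|\ge2}\theta^{2-|S|}|c_S^{ij}|\le\sum_{|S|\ge2}c_S^{ij}.$$
Hence $c^{ij}_S=0$ on every edge whenever $|S|\ge3$.

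Let $\mathbb E_i$ denote conditional expectation given the $k$ copies of $X_i$. Optimality of $\phi_i$, with the other transformations fixed, implies
$$\sum_{j\sim i}\mathbb E_i\phi_j=\lambda_i\phi_i\quad\text{for some }\lambda_i\ge0.\tag{8}$$
Thus $\lambda_i\|T_{i,S}\|_F^2=\sum_{j\sim i}c^{ij}_S=0$ for $|S|\ge3$. It remains to show that $\lambda_i>0$.

Suppose $\lambda_i=0$. For any admissible $f$, replacing $\phi_i$ by $f$ or by $-f$ gives another maximizer. Apply (8) to these two maximizers at a neighbor $j$ of $i$, and subtract. This shows that $\mathbb E_jf$ is a multiple of $\phi_j$ for every $f$. Since $Q_{ij}\ne0$, we can choose $u$ so that $f=u(X_i^{(1)})$ and $f=u(X_i^{(2)})$ have nonzero images under $\mathbb E_j$. These two images are orthogonal, a contradiction. ∎

### 7.2 Proof of Theorem 2

The lower bound follows by ignoring one source. For the upper bound we threshold Gaussian variables as in [12], with thresholds chosen to preserve means as in [13]. The additional step is to mix the Gaussian fields of the two sources.

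Let $\Phi$ be the standard normal distribution function. For $a\in[-1,1]$ put $t(a)=\Phi^{-1}((1+a)/2)\in[-\infty,\infty]$. If $g$ is standard normal, then $\operatorname{sign}(g+t(a))$ has mean $a$. For $x,y\in[0,1]$ define
$$h(x,y)=\min\Big\{(1-x)(1-y),\ \tfrac35(1-x^2)(1-y^2)\Big\}.$$

**Lemma 2.** Let $g,g'$ be jointly Gaussian standard normal variables with correlation $v$. The covariance of $\operatorname{sign}(g+t(a))$ and $\operatorname{sign}(g'+t(a'))$ equals $v\tau$ for some $\tau$ with
$$h(|a|,|a'|)\le\tau\le\sqrt{(1-a^2)(1-a'^2)}.$$

*Proof.* Put $x=|a|$ and $y=|a'|$. The stated interval is nonempty, which settles the case $v=0$. If $x=1$ or $y=1$, take $\tau=0$. Otherwise, replacing $(g',a')$ by $(-g',-a')$ if necessary, assume $v>0$. The upper bound follows from the Gaussian identity $\rho(g,g')=|v|$ [2], [5].

By Plackett's identity [20], the derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner. For fixed $x,y$ and nonnegative correlation, this density is smallest when $a$ and $a'$ have opposite signs. So, with $t=t(x)$ and $t'=t(y)$, the covariance is at least
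$$F(v)=\int_0^vf(u)\,du,\qquad f(u)=\frac{2}{\pi\sqrt{1-u^2}}\exp\Big(-\frac{t^2+t'^2+2utt'}{2(1-u^2)}\Big).$$
Taking $g=g'$, $a=x$ and $a'=-y$ shows that $F(1)=(1-x)(1-y)$. We must prove $F(v)\ge v\,h(x,y)$.

Put $\beta=tt'\ge0$. Differentiation gives
$$(\log f)'(u)=-\frac{N(u)}{(1-u^2)^2},\qquad N(u)=\beta(1+u^2)+(t^2+t'^2-1)u+u^3.$$
The function $N$ is convex on $[0,1]$ and nonnegative at both endpoints. If $N\ge0$ throughout, then $F$ is concave and $F(v)\ge vF(1)$, as required.

Otherwise $N$ is negative exactly on an interval $(u_1,u_2)$. The minimum of $f$ on $[0,u_2)$ is then $f(u_1)$, and $F$ is concave on $[u_2,1]$. We claim that $f(u_1)\ge e^{-0.052}f(0)$.

This is clear if $u_1=0$. If $u_1>0$, then $N(u_1)=0$ and $t^2+t'^2\ge2\beta$ give
$$\beta\le\frac{u_1(1-u_1)}{1+u_1}\le3-2\sqrt2.$$
The derivative of $N(u)/u$ at $u_1$ is nonpositive, so
$$2u_1^3\le\beta(1-u_1^2)\le u_1(1-u_1)^2.$$
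Hence $u_1\le\sqrt2-1$. Convexity gives $N(u)\le\beta(1-u/u_1)$ on $[0,u_1]$. Therefore
$$\log\frac{f(0)}{f(u_1)}\le\frac{\beta u_1}{2(1-u_1^2)^2}\le\frac{\sqrt2-1}{8}<0.052,$$
which proves the claim.

The square $[-t,t]^2$ has Gaussian measure $x^2$ and contains the disc of radius $t$. Thus $e^{-t^2/2}\ge1-x^2$, and likewise $e^{-t'^2/2}\ge1-y^2$. Since $\frac2\pi e^{-0.052}>\frac35$, we get $f(u_1)\ge h(x,y)$. So $F(v)\ge v\,h(x,y)$ on $[0,u_2]$. The same inequality holds at $v=1$, and concavity extends it to $[u_2,1]$. ∎

**Lemma 3.** Let $(x,x',c)$ and $(y,y',\tilde c)$ be unit vectors with nonnegative entries. Put $\gamma=c\tilde c$, $h=h(x,y)$ and $h'=h(x',y')$. Then
$$2\sqrt{hh'}+\gamma(h+h')\ge\gamma\sqrt{(1+c^2)(1+\tilde c^2)}.$$

*Proof.* Set $e=h-\frac12(1-x^2-y^2)$, and define $e'$ in the same way. Then $h+h'=e+e'+\frac12(c^2+\tilde c^2)$. By the arithmetic–geometric mean inequality, it suffices to prove
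$$2\sqrt{hh'}\ge\gamma(1-e-e').\tag{9}$$

Each of the pairs $(x,y)$ and $(x',y')$ has one of two types.

- *Type I:* $h=(1-x)(1-y)$. Then $e=\frac12(1-x-y)^2$.
- *Type II:* $h=\frac35(1-x^2)(1-y^2)<(1-x)(1-y)$. Then $(1+x)(1+y)<\frac53$, so $x+y<\frac23$. Hence $e\ge\frac1{10}(1-x^2-y^2)\ge\frac1{18}$.

In particular $e,e'\ge0$. We also have
$$c^2\le2(1-x)(1-x'),\qquad c^2\le(1-x^2)(1-x'^2),\tag{10}$$
because the differences are $(1-x-x')^2$ and $x^2x'^2$. The analogous bounds hold for $\tilde c$. If the two pairs have the same type, (10) gives $4hh'\ge\gamma^2$, and (9) follows.

By symmetry, it remains to treat $(x,y)$ of type I and $(x',y')$ of type II. Put $w=|x+y-1|\le1$. The second bound in (10) gives
$$2\sqrt{hh'}\ge\frac{\sqrt{12/5}\;\gamma}{\sqrt{(1+x)(1+y)}}\ge\frac{\sqrt{12/5}\;\gamma}{(3+w)/2}.$$
On the other hand,
$$\frac{3+w}{2}(1-e-e')\le\frac{3+w}{2}\Big(\frac{17}{18}-\frac{w^2}{2}\Big)\le\frac{17}{12}+\frac w2-\frac{3w^2}{4}\le\frac32<\sqrt{\frac{12}5}.$$
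This proves (9). ∎

We now prove the upper bound. Let $\phi_i(X_i,Y_i)$ be admissible. Take a singular value decomposition of its interaction term, and expand its two single-source terms in the resulting bases. This gives
$$\phi_i=\sum_{\alpha\in I_i}w_\alpha\big(a_\alpha\psi_\alpha+b_\alpha\chi_\alpha+c_\alpha\psi_\alpha\chi_\alpha\big),$$
where the index sets $I_i$ are disjoint and
$$\sum_{\alpha\in I_i}w_\alpha^2=1,\qquad a_\alpha^2+b_\alpha^2+c_\alpha^2=1,\qquad w_\alpha,c_\alpha\ge0.$$
Here $(\psi_\alpha)_{\alpha\in I_i}$ and $(\chi_\alpha)_{\alpha\in I_i}$ are orthonormal bases of the zero-mean functions of $X_i$ and of $Y_i$. If their sizes differ, we pad the shorter one with zero functions and give the vanishing terms coefficient zero.

Put $p_{\alpha\beta}=\mathbb E[\psi_\alpha\psi_\beta]$ and $q_{\alpha\beta}=\mathbb E[\chi_\alpha\chi_\beta]$. For $i\ne j$,
$$\mathbb E[\phi_i\phi_j]=\sum_{\alpha\in I_i,\,\beta\in I_j}w_\alpha w_\beta\big(p_{\alpha\beta}a_\alpha a_\beta+q_{\alpha\beta}b_\alpha b_\beta+p_{\alpha\beta}q_{\alpha\beta}c_\alpha c_\beta\big).\tag{11}$$

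Let $(\xi_\alpha)$ and $(\zeta_\alpha)$ be independent centered Gaussian vectors with unit variances and off-diagonal covariances $p_{\alpha\beta}$ and $q_{\alpha\beta}$, respectively. They exist because both arrays are Gram matrices with diagonal at most one. Define random signs
$$s_\alpha=\operatorname{sign}\Big(\frac{\xi_\alpha+c_\alpha\zeta_\alpha}{\sqrt{1+c_\alpha^2}}+t(a_\alpha)\Big),\qquad s'_\alpha=\operatorname{sign}\Big(\frac{\zeta_\alpha+c_\alpha\xi_\alpha}{\sqrt{1+c_\alpha^2}}+t(b_\alpha)\Big).$$

Fix $\alpha\ne\beta$. Write $p=p_{\alpha\beta}$, $q=q_{\alpha\beta}$, $\gamma=c_\alpha c_\beta$ and $\Lambda=\sqrt{(1+c_\alpha^2)(1+c_\beta^2)}$. The two thresholded Gaussian pairs have correlations $(p+\gamma q)/\Lambda$ and $(q+\gamma p)/\Lambda$. With $\tau,\tau'\ge0$ from Lemma 2,
$$p\,\mathbb E[s_\alpha s_\beta]+q\,\mathbb E[s'_\alpha s'_\beta]=p\,a_\alpha a_\beta+q\,b_\alpha b_\beta+\frac{p^2\tau+q^2\tau'+pq\gamma(\tau+\tau')}{\Lambda}.\tag{12}$$
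We claim that the last fraction is at least $pq\gamma$.

If $pq\le0$, it suffices to show $\tau+\tau'\le\Lambda$. The upper bound of Lemma 2 and the Cauchy–Schwarz inequality give
$$\tau+\tau'\le\sqrt{(2-a_\alpha^2-b_\alpha^2)(2-a_\beta^2-b_\beta^2)}=\Lambda.$$
If $pq>0$, then $p^2\tau+q^2\tau'\ge2pq\sqrt{\tau\tau'}$. The claim now follows from the lower bound of Lemma 2 together with Lemma 3, applied to $(|a_\alpha|,|b_\alpha|,c_\alpha)$ and $(|a_\beta|,|b_\beta|,c_\beta)$.

For each realization of the signs, the functions $\sum_{\alpha\in I_i}w_\alpha s_\alpha\psi_\alpha$ have zero mean and variance at most one. By Remark 1, their NMC objective is at most $\rho_G(X)$. Likewise, the objective of the functions $\sum_{\alpha\in I_i}w_\alpha s'_\alpha\chi_\alpha$ is at most $\rho_G(Y)$. By (11), (12) and the claim, the expected sum of these two objectives is at least $\sum_{(i,j)\in E}\mathbb E[\phi_i\phi_j]$. ∎

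### 7.3 Proof of Theorem 3

**Part (a).** Ignoring a copy gives $r_k\le r_{k+1}$, and Theorem 2 gives $r_2\le2r_1$.

Let $k\ge2$, and take a maximizer of (4) for $k+1$ copies. Write $r_{k+1}=\mathcal A+\mathcal B$ for the contributions of the $A_i$ and of the $B_i$. Each term of $\mathcal B$ is the trace of a product of two positive semidefinite matrices, so $\mathcal B\ge0$.

Delete the same uniformly random column from every $A_i$, and keep the $B_i$. This defines transformations of $k$ copies with variances at most one. By Remark 1,
$$r_k\ge\frac{k}{k+1}\mathcal A+\mathcal B\ge\frac{k}{k+1}\,r_{k+1}.$$

For part (b) we use weakly dependent sources.

**Lemma 4.** Let $C_{ij}\in\mathbb R^{d\times d}$ be given for $(i,j)\in E$. For small $\eta>0$ there is a source with uniform marginals on $d+1$ letters and $Q_{ij}=\eta C_{ij}$ on every edge. For these sources, $r_k/\eta\to\ell_k(C)$ as $\eta\to0$, for each $k$.

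*Proof.* Let $\psi$ be an orthonormal basis of the zero-mean functions of a uniform letter. For small $\eta$,
$$P(x)=(d+1)^{-n}\Big(1+\eta\sum_{(i,j)\in E}\psi(x_i)^TC_{ij}\psi(x_j)\Big)$$
is a probability distribution with the stated marginals and matrices. By (2) and Remark 1,
$$\eta\,\ell_k(C)\le r_k\le\eta\,\ell_k(C)+\eta^2\sum_{(i,j)\in E}\|C_{ij}\|^2.\qquad∎$$

**Part (b).** Fix $0<\epsilon<1$. For $j\le K$, let $\mathcal N_j$ be a finite $\epsilon$-net of the unit sphere of $\mathbb R^j$, closed under negation. Let $U$ be the matrix whose rows are all the vectors
$$\big(\sqrt{j/a_j}\;u_j\big)_{j\le K}\in\mathbb R^1\oplus\dots\oplus\mathbb R^K,\qquad u_j\in\mathcal N_j.$$
For $k\le K$, let $g_k$ be the supremum of $\|Y\|_F^2$ over matrices $Y$ with $k$ columns such that every row of $UY$ has norm at most one. Split $Y$ into blocks $Y_j\in\mathbb R^{j\times k}$.

Averaging the squared row norms over the signs of the $u_j$ gives $\sum_j(j/a_j)|Y_j^Tu_j|^2\le1$. Maximizing over each net, we obtain
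$$\sum_j\frac{j}{a_j}\|Y_j\|^2\le(1-\epsilon)^{-2}.$$
In particular, $U$ is injective.

We have $\|Y_j\|_F^2\le\min(j,k)\|Y_j\|^2$, and the hypotheses on the sequence give $\min(j,k)\le a_k\,j/a_j$. Also, $Y_k=\sqrt{a_k/k}\,I_k$ with all other blocks zero is feasible. Therefore
$$a_k\le g_k\le(1-\epsilon)^{-2}a_k.\tag{13}$$

Let $U^+$ be the pseudoinverse of $U$. For $M>0$ set
$$W=(U^+)^TU^+-M(I-UU^+).$$
Let $f_k(M)$ be the maximum of $\operatorname{tr}(Z^TWZ)$ over matrices $Z$ with $k$ columns and rows of norm at most one. The second term of $W$ penalizes the squared distance of the columns of $Z$ from the range of $U$. By compactness, $f_k(M)\to g_k$ as $M\to\infty$.

Finally, take the complete graph on the pairs $(u,s)$, where $u$ indexes a row of $U$ and $1\le s\le m$. Give the edge between $(u,s)$ and $(u',s')$ the scalar coefficient $C=W_{uu'}$. For vectors $z_{u,s}$ in the unit ball of $\mathbb R^k$, let $Z$ have rows $\frac1m\sum_sz_{u,s}$. The objective of (3) equals
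$$\frac{m^2}{2}\operatorname{tr}(Z^TWZ)-\frac12\sum_{u,s}W_{uu}|z_{u,s}|^2.$$
Every $Z$ with rows in the unit ball arises in this way. By Remark 1, $2\ell_k(C)/m^2\to f_k(M)$ as $m\to\infty$.

Choose $\epsilon$ small, then $M$ large, then $m$ large, and then $\eta$ small in Lemma 4 with $d=1$. By (13), the result holds with $c=2/(\eta m^2)$. ∎

### 7.4 Proof of Theorem 4

The block matrix $(Q_{ij})_{i,j\le n}$ is a covariance matrix with identity diagonal blocks. Hence $Q_{ij}=U_iU_j^T$ for matrices with $U_iU_i^T=I$. Then
$$\operatorname{tr}(B_iQ_{ij}B_jQ_{ij}^T)=\operatorname{tr}\big((B_iU_i)^TQ_{ij}(B_jU_j)\big),\qquad\|B_iU_i\|_F=\|B_i\|_F.$$
Appending the columns of $B_iU_i$ to $A_i$ turns a feasible point of (4) into a feasible point of (3) with more columns and the same value. Since also $r_1=\ell_1(Q)$, we have $r_k\le\sigma_G$ for all $k$.

**Part (a).** Remark 1 gives $\ell_k(Q)\ge0$, so we may assume $\sigma_G>0$. Choose matrices $A_i$ attaining $\sigma_G$ with the least possible number $m$ of columns. Optimality at each vertex gives
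$$\sum_{j\sim i}Q_{ij}A_j=\lambda_iA_i,\qquad\lambda_i\ge0.\tag{14}$$
So for every symmetric $m\times m$ matrix $H$,
$$\sum_{(i,j)\in E}\operatorname{tr}(A_i^TQ_{ij}A_jH)=\frac12\sum_i\lambda_i\operatorname{tr}(A_i^TA_iH).\tag{15}$$
Taking $H=I$ shows that some $\lambda_i$ is positive.

Suppose $G$ is bipartite with sides $V_1,V_2$. By (14), the matrices $\sum_{i\in V_1}\lambda_iA_i^TA_i$ and $\sum_{i\in V_2}\lambda_iA_i^TA_i$ are transposes of each other. Both are symmetric, so they are equal. This is a nontrivial linear relation among the $A_i^TA_i$. Thus, whether or not $G$ is bipartite, these matrices span a space of dimension at most $\nu(G)$.

If $\binom{m+1}{2}>\nu(G)$, some nonzero symmetric $H$ is orthogonal to every $A_i^TA_i$. Multiply $H$ by a real number so that $I+H$ is positive semidefinite and singular. Write $I+H=JJ^T$, where $J$ has $m-1$ columns. The matrices $A_iJ$ have unit norm, and by (15) they attain $\sigma_G$. This contradicts the choice of $m$.

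Hence $\binom{m+1}{2}\le\nu(G)<\binom{k+2}{2}$. So $m\le k$ and $\ell_k(Q)=\sigma_G$.

**Part (b).** Put $d=k+1$. The space of symmetric $d\times d$ matrices has dimension at most $\nu(G)$.

The unsigned vertex–edge incidence matrix of $G$ has rank $\nu(G)$. Indeed, the equations $x_i+x_j=0$ for $(i,j)\in E$ have a one-dimensional solution space if $G$ is bipartite, and only the zero solution otherwise. We can therefore assign symmetric $d\times d$ matrices $W_{ij}=W_{ji}$ to the edges so that the sums
$$D_i=\sum_{j\sim i}W_{ij}$$
span all symmetric $d\times d$ matrices. Spanning fails only on a proper algebraic subset of the assignments, so we may take every $W_{ij}$ positive definite.

Set $\mu_i=\operatorname{tr}D_i$ and
$$C_{ij}=\sqrt{\mu_i\mu_j}\;D_i^{-1/2}W_{ij}D_j^{-1/2}.$$
In problem (3) for $C$, substitute $Y_i=\sqrt{\mu_i}\,D_i^{-1/2}A_i$. The constraints become $\operatorname{tr}(D_iY_iY_i^T)=\operatorname{tr}D_i$, and the objective becomes
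$$\frac12\sum_i\mu_i-\frac12\sum_{(i,j)\in E}\big\|W_{ij}^{1/2}(Y_i-Y_j)\big\|_F^2.$$
Since $G$ is connected, the value $\frac12\sum_i\mu_i$ is attained exactly when all $Y_i$ equal one matrix $Y$. Since the $D_i$ span, the constraints then say that $YY^T=I_d$. This is possible with $k+1$ columns and impossible with $k$.

By compactness, $\ell_k(C)<\ell_{k+1}(C)$. Lemma 4 now gives a source on $k+2$ letters with $r_k<r_{k+1}$. ∎

### 7.5 Proof of Theorem 5

We use the Hermite expansion in tensor form [21, Chapter 4]. It identifies a zero-mean square-integrable function $\phi_i(X_i)$ isometrically with a sequence $(T_{i,m})_{m\ge1}$, where $T_{i,m}$ is a symmetric tensor of order $m$. Under this identification,
$$\mathbb E[\phi_i(X_i)\phi_j(X_j)]=\sum_{m\ge1}\big\langle T_{i,m},R_{ij}^{\otimes m}T_{j,m}\big\rangle.$$
A vector $v$ corresponds to $v^Tx$, and a symmetric matrix $B$ corresponds to $(x^TBx-\operatorname{tr}B)/\sqrt2$.

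Put $v_i=T_{i,1}$, and define $B_i$ by applying (6) to $(T_{i,m})_{m\ge2}$. The resulting quadratic polynomial is admissible whenever $\phi_i$ is. Since $\|R_{ij}\|\le1$, Lemma 1 shows that no correlation decreases. The parameters $(v_i,B_i)$ range over a compact set, so the maximum is attained. ∎

## 8 Discussion and Conclusion

### 8.1 Other Objective Functions and Sources

The comparisons behind Theorems 1(a), 2, 3(a) and 5 hold edge by edge. These results therefore remain true with arbitrary nonnegative edge weights.

Theorems 2 and 3(a) also extend to arbitrary nonconstant random elements. So does the conclusion $r_k=r_{k+1}$ when $\binom{k+2}{2}>\nu(G)$. Indeed, by approximation in $L^2$, each NMC value involved is the increasing limit of its values over finite quantizations of the variables.

Two questions remain open. Our rearrangement can reduce the magnitude of a negative correlation, so it does not cover the absolute NMC of [1]. We also do not know whether Theorem 3(a) has an analogue for sources with different laws, for example
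$$2\rho_G(X\otimes Y\otimes Z)\le\rho_G(X\otimes Y)+\rho_G(X\otimes Z)+\rho_G(Y\otimes Z).$$

### 8.2 Conclusion

Because each vertex must use one transformation on all of its edges, independent repetition can increase NMC. The gain comes from additive combinations of the copies and from a single interaction between two of them. It is at most linear in the number of copies, and it ends after at most $\sqrt{2n}$ copies at the semidefinite value $\sigma_G$. This value is the smallest upper bound on NMC that is invariant under taking copies.

## References

[1] S. Feizi, A. Makhdoumi, K. Duffy, M. Kellis and M. Médard, "Network maximal correlation," arXiv:1606.04789.

[2] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Z. Angew. Math. Mech.*, vol. 21, 1941.

[3] A. Rényi, "On measures of dependence," *Acta Math. Acad. Sci. Hungar.*, vol. 10, 1959.

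[4] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[5] H. O. Lancaster, "Some properties of the bivariate normal distribution considered in the form of a contingency table," *Biometrika*, vol. 44, 1957.

[6] R. Peyre, "Tensorizing maximal correlations," arXiv:1004.1602.

[7] S. Beigi and A. Gohari, "On the duality of additivity and tensorization," arXiv:1502.00827.

[8] S. Beigi and A. Gohari, "Φ-entropic measures of correlation," arXiv:1611.01335.

[9] Z. Guo and C.-H. Zhang, "Extreme eigenvalues of nonlinear correlation matrices with applications to additive models," arXiv:1904.12897.

[10] W. Pusz and S. L. Woronowicz, "Functional calculus for sesquilinear forms and the purification map," *Rep. Math. Phys.*, vol. 8, 1975.

[11] T. Ando, "Concavity of certain maps on positive definite matrices and applications to Hadamard products," *Linear Algebra Appl.*, vol. 26, 1979.

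[12] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, vol. 42, 1995.

[13] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

[14] A. I. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, vol. 13, 1995.

[15] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[16] S. Gribling, D. de Laat and M. Laurent, "Matrices with high completely positive semidefinite rank," arXiv:1605.00988.

[17] M. Eisenberg-Nagy, M. Laurent and A. Varvitsiotis, "Forbidden minor characterizations for low-rank optimal solutions to semidefinite programs over the elliptope," arXiv:1205.2040.

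[18] L. Lovász, "Kneser's conjecture, chromatic number, and homotopy," *J. Combin. Theory Ser. A*, vol. 25, 1978.

[19] D. Karger, R. Motwani and M. Sudan, "Approximate graph coloring by semidefinite programming," *J. ACM*, vol. 45, 1998.

[20] R. L. Plackett, "A reduction formula for normal multivariate integrals," *Biometrika*, vol. 41, 1954.

[21] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
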